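\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Con}{Con}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\Div}{div}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\G{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\dd{\mathrm{d}}
\def\vphi{\varphi}
\def\ve{\varepsilon}
\def\leqs{\leqslant}
\def\geqs{\geqslant}

\title{\LARGE \bf Minimal Time and Small-Time Controllability Criteria of Regular Affine Systems With Drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we study how fast a globally controllable affine system can be steered when its control vector fields generate a foliation. For codimension-1 systems on Euclidean spaces, the minimal time between two points is an explicit integral over the closed leaves that separate them. For co-oriented codimension-1 systems on closed manifolds, the steering time can be made arbitrarily small if and only if the compact leaves have measure zero. Unless all leaves are dense and without holonomy, we also determine the time needed under a large bound on the controls, up to constant factors. Its order does not depend on the drift, and we show that this fails in codimension 2. In every codimension, under a rank condition, we give a necessary and sufficient condition for small-time global controllability in terms of the flux of the drift.
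\end{abstract}

\section{Introduction}\label{S1}

Once an affine control system
\begin{align}\label{sys}
\dot{x}(t)=f|_{x(t)}+\sum_{i=1}^{m}u^i(t)g_i|_{x(t)}
\end{align}
is known to be globally controllable, one wants to know how long the steering takes. Here $f,g_1,\dots,g_m$ are smooth complete vector fields on a connected $n$-dimensional manifold $M$ without boundary, and each control is measurable and bounded.

Let $\tau_K(p,q)$ be the infimum of the durations of the trajectories from $p$ to $q$ with $|u(t)|\leqs K$, and put
$$
\tau(p,q):=\inf_{K>0}\tau_K(p,q),\quad T(K):=\sup_{p,q\in M}\tau_K(p,q).
$$
The system is globally controllable if $\tau$ is finite. We call it \emph{small-time controllable} if $\tau\equiv0$ on $M\times M$.

Criteria for global controllability are known for planar systems \cite{sun} and for classes of systems with $n-1$ controls \cite{hunt}. When $G:=\Lie\{g_i\}$ has constant rank, a sufficient condition is
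\begin{align}\label{hull}
0\in\Int\Con\{G_*f(x),G|_x\},\quad\forall x\in M,
\end{align}
where $G_*f(x)$ consists of the values of $f$ transported to $x$ along the leaf of $G$ \cite[Theorem 6.1]{chs}. Ji, Zhang and Cheng \cite{jzc} studied the necessity of (\ref{hull}) through the fact that a leaf of codimension 1 can separate the state space. They also pointed to the tradeoff between the control bound and the reaching time, without quantifying it.

Their statement that (\ref{hull}) is necessary in codimension 2 does not hold: the controllable system $\dot x_1=u$, $\dot x_2=x_1$, $\dot x_3=x_2$ violates (\ref{hull}) where $x_2\neq0$. Their idea of separation, however, is the starting point of this article.

For small-time controllability, the available conditions are mostly sufficient ones, written with Lie brackets \cite{jk,agr,bp}. More precise results exist for invariant systems on compact groups, where time is measured in the quotient by the controlled directions \cite{kbg,ac}. The leaves of a general foliation may spiral or be dense, and then there is no smooth quotient.

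In this article, we assume that $G$ has constant rank and prove the following.
\begin{enumerate}
\item For a globally controllable codimension-1 system on $\R^n$, $\tau(p,q)$ is an explicit integral over the closed leaves separating $p$ from $q$ (Theorem \ref{t:time}). No embedding assumption is made on the leaves.
\item A globally controllable, co-oriented codimension-1 system on a closed manifold is small-time controllable if and only if its compact leaves have measure zero (Corollary \ref{c:null}). Unless all leaves are dense and without holonomy,
$$
T(K)\asymp\frac{\log K}{K}+\sum_{j}\int_{J_j}\frac{\dd y}{1+K\Delta_j(y)},
$$
where the $J_j$ are finitely many short transversals meeting all compact leaves and $\Delta_j$ is the displacement of the holonomy (Theorem \ref{t:rate}). Condition (\ref{hull}) is not needed, and the drift affects only the constants.
\item In every codimension, under a rank condition, small-time controllability is characterized by the flux of $f$ into open unions of leaves (Theorem \ref{t:flux}). On a closed manifold under (\ref{hull}), it means that $G$ has no nonconstant Lipschitz first integral (Theorem \ref{t:lip}).
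\end{enumerate}
Throughout, $c,C$ are positive constants independent of $K$, and $a\asymp b$ means $cb\leqs a\leqs Cb$. Estimates involving $K$ are meant for large $K$.

Several ideas used here come from earlier work. Lemma \ref{l:rel} is the accessible-set argument of foliation theory \cite{nov}, and its control-theoretic form is close to \cite{hunt}. Theorem \ref{t:flux} combines convex duality in optimal control \cite{vin} with the modulus of a family of hypersurfaces \cite{fug}. The link between Lipschitz invariant functions and chains with small total jump appears in \cite{fp}. Walczak \cite{wal} showed that collapsing the leaves of a codimension-1 foliation of a compact Riemannian manifold gives a finite metric graph. That is a symmetric counterpart of our problem with $K=\infty$.

\section{Minimal Time and Small-Time Controllability: Codimension 1}\label{S2}

The following assumption holds in the whole article.
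\begin{enumerate}
\item[\bf (A1)] $\dim G|_x=n-k$ for all $x\in M$, where $0<k<n$.
\end{enumerate}
Then $G$ defines a foliation of codimension $k$. We refer to \cite{cc} for foliation boxes, plaques and holonomy. A union of leaves is called \emph{saturated}.

Let $\vphi^X_t$ be the flow of $X$, and let $\G$ be the group generated by the flows of the $g_i$. By the Chow--Rashevskii and orbit theorems \cite{as}, the orbits of $\G$ are the leaves, and the vectors $\psi_*g_i|_x$, $\psi\in\G$, span $G|_x$. We call $\psi_*X$ a \emph{shift} of $X$ and put $G_*f(x):=\{\psi_*f|_x:\psi\in\G\}$.

Applying Chow's theorem plaque by plaque, one sees that each path in a leaf is homotopic there to a chain of integral curves of the $\pm g_i$. So each holonomy germ is induced by an element of $\G$. Modulo $G|_x$, the set $G_*f(x)$ therefore consists of the values of $f$ on the leaf, carried to $x$ by the derivatives of holonomy maps. In particular it agrees modulo $G|_x$ with the set used in \cite{chs,jzc}.

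Write $\psi\in\G$ as a product of factors $\vphi_s^{g_i}$ with $|s|\leqs1$. Replace each factor by $\vphi_1^{\kappa f+sg_i}$ and call the result $\psi^\kappa$. On each compact set, $\psi^\kappa$ and its inverse are defined for small $|\kappa|$ and are smooth in $\kappa$, with $\psi^0=\psi$. For $\kappa=1/K$, the map $\psi^\kappa$ is realized by (\ref{sys}) with $|u|\leqs K$ in time $O(1/K)$.

For sets $B,B'$, let $\tau(B,B')$ be the infimum of $\tau$ on $B\times B'$. Let $V_B$ be the largest lower semicontinuous function below $\tau(B,\cdot)$. The first lemma holds in any codimension.

\begin{lemma}\label{l:basic}
1) Let $X_1,\dots,X_N$ be shifts of $f$ or of the $g_i$. For $x$ in a given relatively compact open set, $t\in(-1,1)^N$ and small $|\kappa|$, there is a smooth map $P(\kappa,t,x)$ such that
\begin{align*}
&P(0,t,x)=\vphi^{X_N}_{t_N}\circ\cdots\circ\vphi^{X_1}_{t_1}(x),\\
&\tau_K\big(x,P(1/K,t,x)\big)\leqs C/K+\textstyle\sum' t_j.
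\end{align*}
The sum runs over the shifts of $f$, and the inequality is asserted when these $t_j$ are nonnegative.

2) $V_B$ is constant on leaves, and $V_B(\vphi_t^X(x))\leqs V_B(x)+t$ for every shift $X$ of $f$ and every $t\geqs0$.
\end{lemma}
\begin{proof}
The flow of $\psi_*X$ is $\psi\circ\vphi_t^X\circ\psi^{-1}$. Replacing every flow of a $g_i$ as above gives $P$.

For 2), take $x_j\to x$ with $\tau(B,x_j)\to V_B(x)$. Since $\psi^{1/j}(x_j)\to\psi(x)$, we have $V_B(\psi(x))\leqs V_B(x)$, and $\psi^{-1}$ gives the reverse inequality. In the same way $V_B(\vphi^f_t(x))\leqs V_B(x)+t$. Conjugation by $\psi$ extends this to shifts.
\end{proof}

For the rest of this section let $k=1$. A transverse coordinate $y$ of a foliation box is called \emph{forward} at $x_0$ if $Xy(x_0)>0$ for some shift $X$ of $f$. A forward coordinate exists unless $f$ is everywhere tangent to the leaf of $x_0$.

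\begin{lemma}\label{l:one}
If $y$ is forward at $x_0$, there is $A>0$ such that, for $x,x'$ near $x_0$ with $y(x')-y(x)\geqs A/K$,
$$
\tau_K(x,x')\leqs C\big(y(x')-y(x)\big).
$$
\end{lemma}
\begin{proof}
Choose shifts $X_1,\dots,X_{n-1}$ of the $g_i$ forming a basis of $G|_{x_0}$, and a shift $X_n$ of $f$ with $X_ny(x_0)>0$. By the implicit function theorem, $P(\kappa,t,x)=x'$ has a smooth solution $t(\kappa,x,x')$ near $(0,x_0,x_0)$, vanishing at that point.

The flows of $X_1,\dots,X_{n-1}$ preserve $y$ for small times. Hence $t_n(0,x,x')\asymp y(x')-y(x)$ when the right side is positive. Since $t_n(\kappa,x,x')=t_n(0,x,x')+O(\kappa)$, the number $t_n(1/K,x,x')$ is positive if $A$ is large. Now apply Lemma \ref{l:basic}.
\end{proof}

\begin{definition}
A \emph{trap} is a nonempty open set $D\neq M$ which, near each boundary point $x_0$, equals $\{y>0\}$ for a transverse coordinate $y$ with $fy(x_0)\geqs0$.
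\end{definition}

\begin{lemma}\label{l:rel}
Suppose that there is no trap and no leaf everywhere tangent to $f$. Let $\prec$ be a transitive relation on $M$ such that
\begin{enumerate}
\item[(a)] $x\prec x'$ depends only on the leaves of $x$ and $x'$;
\item[(b)] if $y$ is forward at $x_0$, then $x\prec x'$ for all $x,x'$ near $x_0$ with $y(x)<y(x')$.
\end{enumerate}
Then $p\prec q$ for all $p,q\in M$.
\end{lemma}
\begin{proof}
The interior $D$ of $\{q:p\prec q\}$ is nonempty by (b). Let $x_0\in\partial D$, and choose a forward coordinate with $y(x_0)=0$. Near $x_0$, the set $\{q:p\prec q\}$ is a union of plaques, and it contains all plaques above each of its points. So $D=\{y>0\}$ there. If $fy(x_0)<0$, then $-y$ is also forward and $D=\{y<0\}$ near $x_0$, a contradiction. Hence $D$ is a trap unless $D=M$.
\end{proof}

\begin{proposition}\label{p:ctrl}
A codimension-1 system is globally controllable if and only if there is no trap and no leaf everywhere tangent to $f$.
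\end{proposition}
\begin{proof}
Trajectories cannot leave a leaf everywhere tangent to $f$. They cannot leave the closure of a trap, because $\dot y\geqs-C|y|$ near its boundary. Conversely, let $x\prec x'$ mean that $\tau$ is finite near $(x,x')$. The maps $\psi^\kappa$ give (a), and Lemma \ref{l:one} gives (b).
\end{proof}

To compute $\tau$ we make a topological assumption, which holds for $\R^n$.
\begin{enumerate}
\item[\bf (A2)] $H_1(M;\Z/2\Z)=0$.
\end{enumerate}
A leaf is called \emph{closed} if it is a closed subset of $M$. Such a leaf is embedded. Under {\bf (A2)} the foliation is co-orientable, and each closed leaf divides $M$ into two components \cite{fei}. So a closed leaf meets a transverse arc at most once.

A nonclosed leaf meets some open transverse arc twice, and then so do all nearby leaves. Hence the union $Z$ of the closed leaves is closed. Moreover, the absence of traps now means that $f$ points to both sides of every closed leaf.

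\begin{definition}
For $w\in T_xM\setminus G|_x$, put
$$
\|w\|_f:=\inf\{t>0:~w/t\in G_*f(x)+G|_x\}.
$$
\end{definition}
Thus $\|w\|_f$ is the reciprocal of the supremum of the speeds, in units of $w$, at which $f$ crosses the leaf of $x$ in the direction of $w$. It is upper semicontinuous, and it vanishes when these speeds are unbounded above.

\begin{theorem}\label{t:time}
Consider a globally controllable system (\ref{sys}) of codimension 1 satisfying {\bf (A1)(A2)}. Join $p$ to $q$ by any path $\gamma:[0,1]\to M$ made of finitely many smooth transverse arcs. For each closed leaf separating $p$ from $q$, take the first parameter at which $\gamma$ meets it, and let $S$ be the set of these parameters. Then
\begin{align}\label{formula}
\tau(p,q)=\int_S\|\dot\gamma(s)\|_f\,\dd s.
\end{align}
\end{theorem}
\begin{proof}
A closed leaf containing no endpoint of an arc of $\gamma$ separates $p$ from $q$ if and only if it meets an odd number of arcs. The saturation of an open arc is open and $Z$ is closed, so $S$ is a Borel set. Put $V:=V_{\{p\}}$, which is finite.

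\emph{Step 1: $V$ is locally Lipschitz, is locally constant outside $Z$, and equals $\tau(p,\cdot)$.}
In a small box with a forward coordinate, Lemma \ref{l:basic} gives $V=v(y)$ with
\begin{align}\label{oneside}
v(y')\leqs v(y)+C(y'-y),\quad y<y'.
\end{align}
So $v$ has locally bounded variation. At a point of $Z$ both $y$ and $-y$ are forward, so $V$ is Lipschitz nearby.

Let $L$ be a nonclosed leaf. In a box around a point of $\overline L\setminus L$, it has plaques $y_1<y_2<y_3$ with $y_3-y_1<\ve$, for any $\ve>0$. Since $v(y_1)=v(y_3)=V|_L$, (\ref{oneside}) gives $|v-V|_L|\leqs C\ve$ on $(y_1,y_3)$. The saturation of this interval is a neighbourhood of $L$. Hence $V$ is continuous on $M$.

A continuous function of bounded variation takes almost every value finitely many times. Using countably many boxes, we see that for almost every $t$ the set $V^{-1}(t)$ is locally a finite union of plaques, and so lies in $Z$. Thus $V(M\setminus Z)$ has measure zero. By continuity, $V$ is constant on each component of $M\setminus Z$.

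Finally, let $y$ be forward at $q$. By Lemma \ref{l:one}, the points $x$ close to $q$ with $y(x)<y(q)$ satisfy $\tau(x,q)<\ve$. They form an open set on which $V<V(q)+\ve$, so one of them has $\tau(p,x)<V(q)+\ve$. Hence $\tau(p,q)=V(q)$.

\emph{Step 2: the upper bound.}
The function $h:=V\circ\gamma$ is Lipschitz, with $h(0)=0$ and $h(1)=\tau(p,q)$. Suppose that $h'(s)$ exists and that a shift of $f$ equals $\dot\gamma(s)/t$ modulo $G$, where $t>0$. Then $h'(s)\leqs t$ by Lemma \ref{l:basic}. Therefore $h'\leqs\|\dot\gamma\|_f$ almost everywhere.

For almost every $t\in(0,h(1))$, the set $h^{-1}(t)$ is finite, lies in $\gamma^{-1}(Z)$, avoids the endpoints of the arcs, and consists of points where $h'$ exists and is nonzero. The signs of $h'$ at these points add up to $1$.

Group the points by leaves. Since $V$ is invariant under holonomy, it increases towards one definite side of each such leaf. So a leaf contributes $0$ to the sum if it does not separate $p$ from $q$, and $\pm1$ if it does. Some leaf contributes $+1$, and its first parameter $s\in S$ satisfies $h(s)=t$ and $h'(s)>0$. By the area formula,
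$$
h(1)\leqs\int_{S\cap\{h'>0\}}h'\,\dd s\leqs\int_S\|\dot\gamma\|_f\,\dd s.
$$

\emph{Step 3: the lower bound.}
Let $x:[0,T]\to M$ be a trajectory from $p$ to $q$. For $s\in S$, let $\theta(s)$ be the first time at which it meets the leaf of $\gamma(s)$. Of two closed leaves separating $p$ from $q$, one lies on the side of the other that contains $q$. So all paths from $p$ to $q$ first meet these leaves in the same order, and $\theta$ is strictly increasing.

Holonomy along chains of boxes in a countable atlas gives countably many Lipschitz functions $\eta_j$, defined on relatively open intervals of $[0,T]$, which carry $x(t)$ to $\gamma(\eta_j(t))$. Except for endpoints of arcs, each $s\in S$ satisfies $s=\eta_j(\theta(s))$ for some $j$. Split $S$ accordingly into disjoint Borel sets $S_j$.

Since $\dot x=f$ modulo $G$, we have $\eta_j'\,\dot\gamma(\eta_j)\in G_*f+G$ almost everywhere. Also $\eta_j'\geqs0$ almost everywhere on $\theta(S_j)$, because both curves arrive from the side of $p$. Hence $\eta_j'\|\dot\gamma(\eta_j)\|_f\leqs1$ almost everywhere there. By the area formula, $\int_{S_j}\|\dot\gamma\|_f\,\dd s$ is at most the measure of $\theta(S_j)$. These sets are disjoint subsets of $[0,T]$, so the integral in (\ref{formula}) is at most $T$.
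\end{proof}

\begin{corollary}\label{c:rn}
A system as in Theorem \ref{t:time} is small-time controllable if and only if
\begin{align}\label{full}
\Con\big(G_*f(x)\big)+G|_x=T_xM
\end{align}
for almost every $x\in Z$.
\end{corollary}
\begin{proof}
Condition (\ref{full}) says that $\|\cdot\|_f$ vanishes in both directions at $x$, and it depends only on the leaf. So it is sufficient by (\ref{formula}). If it fails on a subset of $Z$ of positive measure, some transverse arc $\gamma$ has $\int_{\gamma^{-1}(Z)}\|\dot\gamma\|_f\,\dd s>0$. Every closed leaf through an interior point of $\gamma$ separates its endpoints, so the minimal time between them is positive.
\end{proof}

\begin{example}
Consider $\dot x_1=u$, $\dot x_2=b(x_1)+ux_2$, where $b$ changes sign. The leaves are the level curves of $y=x_2e^{-x_1}$. If $y(q)>y(p)$, then
$$
\tau(p,q)=\frac{y(q)-y(p)}{\sup_s e^{-s}b(s)}.
$$
For $b=\sin$, the system is small-time controllable although its drift is bounded.

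Next, take the Reeb foliation of $S^3$ and remove one point of the torus leaf. The resulting foliation of $\R^3$ has only one closed leaf. So every drift that makes it globally controllable also makes it small-time controllable, however weak that drift is.
\end{example}

\section{Conditions for Small-Time Controllability: Codimension $k\geqs1$}\label{S3}

In higher codimensions, the part of the closed leaves is played by the boundaries of open saturated sets. We drop {\bf (A2)}, fix a Riemannian metric and its volume, and assume:
\begin{enumerate}
\item[\bf (A3)] The $g_i$ and the shifts of $f$ together are bracket-generating.
\end{enumerate}
This holds in particular if $\Lie\{f,g_1,\dots,g_m\}$ has rank $n$ everywhere.

\begin{definition}
A \emph{cut} is an open saturated set that is neither empty nor dense. A \emph{weight} is a lower semicontinuous function $\rho:M\to[0,\infty]$. The \emph{flux} of $f$ into a cut $D$ is
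$$
\Phi_\rho(D):=\sup\Big\{-\int_D\Div(\chi f):~\chi\in C_c^\infty,~0\leqs\chi\leqs\rho\Big\}.
$$
\end{definition}
If $D$ has a smooth boundary with inward normal $\nu$, then $\Phi_\rho(D)=\int_{\partial D}\rho\,\langle f,\nu\rangle^+$.

\begin{theorem}\label{t:flux}
Consider a system (\ref{sys}) satisfying {\bf (A1)(A3)}.
\begin{enumerate}
\item For nonempty open sets $B,B'$, the time $\tau(B,B')$ is the infimum of $\int_M\rho$ over the weights such that $\Phi_\rho(D)\geqs1$ for every cut $D$ with $B'\subset D\subset M\setminus B$.
\item The system is globally controllable if and only if $\Phi_1(D)>0$ for every cut $D$.
\item It is small-time controllable if and only if there is an integrable weight $\rho$ such that $\Phi_\rho(D)=\infty$ for every cut $D$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Krener's theorem \cite{as}, for suitable shifts the map $P(0,\cdot,p)$ has rank $n$ at some arbitrarily small positive $t$. This persists for small $\kappa$, and the same holds at $q$ for the system with drift $-f$. So, given $p,q$ and $\ve>0$, the sets $\{\tau(p,\cdot)<\ve\}$ and $\{\tau(\cdot,q)<\ve\}$ have nonempty interiors. Hence global controllability means that $\tau(B,B')<\infty$ for all nonempty open $B,B'$, and small-time controllability means that all these numbers vanish.

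\emph{From trajectories to weights.}
Suppose that a control steers a point of $B$ into $B'$ in time $T$. Take a smooth probability density $\chi_0$ supported in a small enough neighbourhood of this point, and let $\chi_t$ be its transport by the same control. Then $\chi_T$ is supported in $B'$, and
\begin{align}\label{transport}
\partial_t\chi_t=-\Div\big(\chi_t(f+\textstyle\sum_iu^ig_i)\big).
\end{align}
The weight $\rho:=\int_0^T\chi_t\,\dd t$ belongs to $C_c^\infty$ and has integral $T$. A cut $D$ is invariant under the flow of $g_i$, so $\int_D\Div(\chi_tg_i)=0$. If $B'\subset D\subset M\setminus B$, then (\ref{transport}) gives
\begin{align}\label{unit}
-\int_D\Div(\rho f)=\int_D\chi_T-\int_D\chi_0=1.
\end{align}
This shows that the infimum in 1) is at most $\tau(B,B')$. It also proves necessity in 2), since $\rho$ is bounded.

For necessity in 3), list the pairs of disjoint sets from a countable base of $M$, each pair infinitely often. For the $j$-th pair, construct $\rho_j$ as above with $\int\rho_j<2^{-j}$, and put $\rho:=\sum_j\rho_j$. Each cut satisfies (\ref{unit}) for infinitely many $\rho_j$. Testing with finite sums of these gives $\Phi_\rho(D)=\infty$.

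\emph{From weights to trajectories.}
For $0<t<\tau(B,B')$, the set $D_t:=\{V_B>t\}$ is a cut with $B'\subset D_t\subset M\setminus B$. For any open $D$,
\begin{align}\label{diff}
-\int_D\Div(\chi f)=\lim_{s\to0}\frac1s\int_M\chi\,(1_D\circ\vphi^f_s-1_D).
\end{align}
Therefore $\Phi_\rho(D_t)\leqs F(t)$, where
$$
F(t):=\liminf_{j\to\infty}\,j\int_M\rho\,\big(1_{D_t}\circ\vphi^f_{1/j}-1_{D_t}\big)^+.
$$
For fixed $x$, the integrand vanishes unless $V_B(x)\leqs t<V_B(\vphi^f_{1/j}(x))$. By Lemma \ref{l:basic}, these $t$ form an interval of length at most $1/j$. Fatou's lemma gives
$$
\int_0^{\tau(B,B')}F(t)\,\dd t\leqs\int_M\rho.
$$
This completes 1) and proves sufficiency in 3).

If $\tau(B,B')=\infty$, let $D$ be the complement of the closure of the set reachable from $B$. That closure is invariant under $\G$ and under the forward flow of $f$. So $D$ is a cut, and $\Phi_1(D)=0$ by (\ref{diff}). This proves sufficiency in 2).
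\end{proof}

Condition (\ref{full}) remains sufficient in higher codimensions.

\begin{proposition}
Suppose that (\ref{sys}) satisfies {\bf (A1)} and is globally controllable, and that $G_*f(x)$ and $G|_x$ span $T_xM$ for every $x$. If (\ref{full}) holds for almost every $x\in M$, the system is small-time controllable.
\end{proposition}
\begin{proof}
Let $B,B'$ be nonempty open sets and put $V:=\min\{V_B,1\}$. By Lemma \ref{l:basic}, in the sense of distributions, $XV\leqs1$ for shifts of $f$ and $XV=0$ for shifts of the $g_i$. These fields span $TM$, so $\dd V$ is a Radon measure.

Almost everywhere, the density of its absolutely continuous part annihilates $G$ and is at most $1$ on all shifts of $f$ with rational flow times. These shifts are dense in $G_*f(x)$, so the density vanishes by (\ref{full}). Thus $fV$ is a singular measure bounded above by the volume, and so $fV\leqs0$.

For a trajectory from $B$ to $B'$, (\ref{transport}) now gives $\int V\chi_T\leqs\int V\chi_0=0$. Hence $\tau(B,B')=0$, and we conclude as in Theorem \ref{t:flux}.
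\end{proof}

Under (\ref{hull}), the criterion on a closed manifold no longer involves the drift. Denote the Riemannian distance by $d$.

\begin{lemma}\label{l:two}
If the inclusion in (\ref{hull}) holds at $x_0$, then for $x,x'$ near $x_0$,
\begin{align}\label{jump}
\tau_K(x,x')\leqs C\big(d(x,x')+1/K\big).
\end{align}
If $M$ is closed and (\ref{hull}) holds, then (\ref{jump}) holds for all $x,x'$, and
\begin{align}\label{ride}
\tau_K\big(x,\vphi_s^{g_i}(x)\big)\leqs C(1+|s|)/K,\quad s\in\R.
\end{align}
\end{lemma}
\begin{proof}
Choose shifts $X_1,\dots,X_N$ of $f$ and of the $g_i$ whose first $n$ members form a basis at $x_0$. By (\ref{hull}) we can arrange that $\sum_ja_jX_j|_{x_0}=0$, with $a_j\geqs1$ for each shift of $f$.

Solve $P(\kappa,\lambda a+z,x)=x'$ for $z\in\R^n\times\{0\}$ by the implicit function theorem. The solution $z(\kappa,\lambda,x,x')$ vanishes at $(0,0,x,x)$, and $\partial_\lambda z=0$ at $(0,0,x_0,x_0)$. So, nearby and for $\kappa,\lambda\geqs0$,
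$$
|z|\leqs C_1\big(\kappa+d(x,x')\big)+\lambda/2.
$$
Take $\lambda=2C_1(\kappa+d(x,x'))$. Then $|z|\leqs\lambda$, so the times attached to shifts of $f$ are nonnegative. Lemma \ref{l:basic} gives (\ref{jump}).

On a closed manifold, the global estimate follows by dividing a shortest geodesic into a bounded number of short pieces. For $|s|\leqs1$, the point $\vphi_1^{f/K+sg_i}(x)$ lies within $C/K$ of $\vphi_s^{g_i}(x)$, and (\ref{jump}) corrects the error. Repeating this gives (\ref{ride}).
\end{proof}

\begin{theorem}\label{t:lip}
A system (\ref{sys}) on a closed manifold satisfying {\bf (A1)} and (\ref{hull}) is small-time controllable if and only if every Lipschitz function that is constant on leaves is constant.
\end{theorem}
\begin{proof}
By Lemma \ref{l:two}, $\tau(p,\cdot)$ is Lipschitz and constant on leaves, and it vanishes at $p$. This proves sufficiency. Conversely, such a function is locally a Lipschitz function of the transverse coordinates. Its rate of change along trajectories is therefore bounded independently of $u$. If it is not constant, then $\tau\not\equiv0$.
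\end{proof}

\section{Motion Planning With Bounded Controls}\label{S4}

In this section $M$ is closed, and we estimate $T(K)$. We begin with a lower bound that holds for every drift.

\begin{lemma}\label{l:log}
Under {\bf (A1)}, $T(K)\geqs c\,K^{-1}\log K$.
\end{lemma}
\begin{proof}
Consider a trajectory from $p$ with $|u|\leqs K$ and duration at most $T$. By Gronwall's inequality, it ends within $CTe^{CKT}$ of the endpoint of the driftless trajectory with the same control. The latter trajectory lies in the leaf of $p$ and has length at most $CKT$.

All these driftless endpoints are covered by at most $Ce^{CKT}$ plaques of a finite regular atlas. The $\delta$-neighbourhood of a plaque has volume at most $C\delta$. So the set reachable from $p$ within time $T$ has volume at most $C_1Te^{C_1KT}$ for some $C_1$. For $T=\log K/(2C_1K)$ this tends to zero.
\end{proof}

\subsection{The Case of Codimension 1}

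We make the following assumption.
\begin{enumerate}
\item[\bf (A4)] $M$ is closed, $k=1$, and the foliation is co-oriented.
\end{enumerate}
We use two classical facts about such foliations.
\begin{enumerate}
\item[\bf (F1)] The union $Z$ of the compact leaves is compact (Haefliger; see \cite[Ch.~6]{cc}).
\item[\bf (F2)] The closure of each leaf contains a minimal set. This set is a compact leaf, an exceptional minimal set, or $M$, and in the last two cases it meets open transversals in sets without isolated points. An exceptional minimal set contains a fixed point of a holonomy map at which the derivative is not $1$ (Sacksteder \cite{sac}). Such a point also exists if $M$ is minimal and some leaf has nontrivial holonomy (Ghys; see \cite[\S1.2]{et}).
\end{enumerate}

\begin{definition}
Let $L$ be a compact leaf, and let $J=(-\delta,\delta)$ be a transversal meeting it at $0$. Let $\HH$ be a finite set of generators of its holonomy group, containing the identity and closed under inverses. The \emph{displacement} of $L$ is
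\begin{align}\label{disp}
\Delta(y):=\max_{h\in\HH}|h(y)-y|,\quad y\in J.
\end{align}
\end{definition}
Since $|h_1(h_2(y))-y|\leqs|h_1(y)-y|+C|h_2(y)-y|$, another choice of $\HH$ changes $\Delta$ by a bounded factor near $0$.

\begin{lemma}\label{l:collar}
For all small $\delta$ the following holds.
\begin{enumerate}
\item There is a compact collar $L\times[-\delta,\delta]$ of $L$ whose second coordinate $w$ satisfies $|g_iw|\leqs C\Delta(w)$.
\item A point $y\in J$ lies on a compact leaf if and only if $\Delta(y)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cover $L$ by finitely many thin boxes that meet it in single plaques with connected overlaps. Transport the coordinate of $J$ to each box by holonomy, obtaining transverse coordinates $y_\alpha$. The transition maps generate the holonomy group, so we may take them as $\HH$.

Put $w:=\sum_\alpha\chi_\alpha y_\alpha$, where $\{\chi_\alpha\}$ is a partition of unity near $L$. Then $w=0$ and $\dd w\neq0$ on $L$, so $w$ is a collar coordinate. In the box $\beta$ we have $|w-y_\beta|\leqs\Delta(y_\beta)$ and
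$$
|g_iw|=\Big|\sum_\alpha(g_i\chi_\alpha)(y_\alpha-y_\beta)\Big|\leqs C\Delta(y_\beta).
$$
If $h'(0)=1$ for all $h\in\HH$, then $\Delta$ is $\frac12$-Lipschitz near $0$, so $\Delta(y_\beta)\leqs2\Delta(w)$. Otherwise $\Delta(y_\beta)\asymp|y_\beta|\asymp|w|\asymp\Delta(w)$. This proves 1).

If $\Delta(y)=0$, the compact hypersurface $\{w=y\}$ is tangent to $G$ and passes through $y\in J$. If $h(y)\neq y$, the iterates of $y$ under $h$ or $h^{-1}$ are distinct and stay between $0$ and $y$. A compact leaf meets a compact transverse arc only finitely often, and 2) follows.
\end{proof}

By {\bf (F1)}, finitely many transversals $J_1,\dots,J_l$ as in Lemma \ref{l:collar} meet all compact leaves; $l=0$ if there are none. Let $\Delta_j$ be their displacements, and put
$$
R(K):=\frac{\log K}{K}+\sum_{j=1}^l\int_{J_j}\frac{\dd y}{1+K\Delta_j(y)}.
$$

The next lemma is the steering procedure. Motion along a leaf now takes positive time, during which the drift pushes the state off the leaf. If $f$ points to only one side, this error cannot be cancelled by the drift itself. We therefore move both endpoints to a place where the holonomy is almost stationary, and match them there.

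\begin{lemma}\label{l:cross}
Let $I$ be an open transverse interval whose coordinate $y$ is forward at the point $0$. Let $\HH$ be a finite set of holonomy maps fixing $0$, containing the identity and closed under inverses, and define $\Delta$ by (\ref{disp}). Then there is an open interval $I_0\ni0$ such that, for all $y_1<y_2$ in $I_0$,
\begin{align}\label{cross}
\tau_K\leqs C\int_I\frac{\dd y}{1+K\Delta(y)}
\end{align}
on a neighbourhood of $(y_1,y_2)$ in $M\times M$ that does not depend on $K$.
\end{lemma}
\begin{proof}
Each $h\in\HH$ is induced by some $\psi\in\G$ fixing the point $0$. The map $\psi^{1/K}$ takes a point $y\in I$ near $0$ to a point with transverse coordinate $h(y)+O(1/K)$. Follow it by Lemma \ref{l:one}. We obtain $I_0$ and $\sigma:=A'/K$, with $A'\geqs1$ a large constant, such that for $y,y'\in I_0$ and $h\in\HH$,
\begin{align}\label{move}
y'-h(y)\geqs\sigma~\Rightarrow~\tau_K(y,y')\leqs C\big(y'-h(y)\big).
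\end{align}
The integral in (\ref{cross}) is at least $c/K$. Lemma \ref{l:one} takes us from a nearby point onto $I_0$, or from $I_0$ to a nearby point, in time $O(1/K)$ while raising $y$ by $\sigma$. So it suffices to prove (\ref{cross}) uniformly for $y_1,y_2\in I_0$ with $y_2-y_1\geqs\sigma$.

Put $H:=\max_{h\in\HH}h$. It is increasing and bi-Lipschitz, it fixes $0$, and $H^{-1}=\min_{h\in\HH}h$. Hence
$$
H(y)-y\asymp y-H^{-1}(y)\asymp\Delta(y).
$$
We use two kinds of steps $y\mapsto y'$:
\begin{itemize}
\item an \emph{up-step} $y'=H(y)+\sigma$;
\item a \emph{down-step} $y'=H^{-1}(y)+\sigma$, allowed only when $y-H^{-1}(y)\geqs2\sigma$.
\end{itemize}
By (\ref{move}), each step takes time $O(1/K)$. Each step also satisfies $|y'-y|\geqs c(\Delta(y)+\sigma)$. As $\Delta$ is Lipschitz, $1+K\Delta\leqs CK|y'-y|$ between $y$ and $y'$. So the integral of $1/(1+K\Delta)$ over this interval is at least $c/K$. Consecutive steps of one kind cover nonoverlapping intervals, so any run of them in $I_0$ obeys the bound (\ref{cross}).

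We first reduce to the case where $[y_1,y_2]$ contains a point $a$ with $\Delta(a)\leqs C\sigma$. If $y_1\leqs0\leqs y_2$, take $a=0$.

If $y_1>0$, apply down-steps to $y_1$ as long as they are allowed. The point stays positive and decreases by at least $\sigma$ each time. So the run stops at some $a$ with $\Delta(a)\leqs C\sigma$, and $a$ replaces $y_1$.

If $y_2<0$, replace $y_2$ by $H(y_2-\sigma)$ as long as a down-step is allowed from the latter point; that step leads to $y_2$. The point stays negative and increases by at least $\sigma$ each time. The run stops at some $a$ with $H(a-\sigma)-(a-\sigma)<2\sigma$, so again $\Delta(a)\leqs C\sigma$.

Moving $a$ by at most $\sigma$, we may now assume $y_1\leqs a\leqs y_2-\sigma$. Apply up-steps to $y_1$ as long as the result is at most $a$. We reach a point $b_1$ with
$$
a\geqs b_1>H^{-1}(a-\sigma)\geqs a-C\sigma.
$$
Take predecessors of $y_2$ under up-steps as long as they are at least $a+\sigma$. We reach a point $b_2$ with
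$$
a+\sigma\leqs b_2<H(a+\sigma)+\sigma\leqs a+C\sigma.
$$
By (\ref{move}) with $h$ the identity, $\tau_K(b_1,b_2)\leqs C/K$. We have used at most three runs, all inside $I_0$, and (\ref{cross}) follows.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{t:rate}
Consider a globally controllable system (\ref{sys}) satisfying {\bf (A1)(A4)}. Suppose that some leaf is compact or has nontrivial holonomy. Then
$$
T(K)\asymp R(K)\quad\text{as }K\to\infty.
$$
\end{theorem}
By {\bf (F2)}, the only excluded case is the one where all leaves are dense and without holonomy.

\begin{proof}
\emph{Lower bound.}
In the collar associated with $J_j=(-\delta,\delta)$, every trajectory with $|u|\leqs K$ satisfies
\begin{align}\label{speed}
|\dot w|\leqs C\big(1+K\Delta_j(w)\big).
\end{align}
Choose $p$ such that $w(p)$ divides $\int_{J_j}\dd y/(1+K\Delta_j)$ into two equal halves. By (\ref{speed}), reaching the boundary of the collar from $p$ takes at least $1/(2C)$ times this integral. Together with Lemma \ref{l:log}, this gives $T(K)\geqs cR(K)$.

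\emph{Upper bound.}
Write $x\prec x'$ if $\tau_K=O(R(K))$ uniformly on some neighbourhood of $(x,x')$. This relation is transitive. It depends only on the leaves, because the maps $\psi^{1/K}$ take time $O(1/K)$. By Proposition \ref{p:ctrl}, Lemma \ref{l:rel} and the compactness of $M\times M$, it remains to check condition (b) of Lemma \ref{l:rel}. Let $L$ be the leaf of $x_0$.

Suppose that $L$ is compact. It meets some $J_j$ at a point $z$, and $\Delta_j(z)=0$ by Lemma \ref{l:collar}. Holonomy carries the forward coordinate at $x_0$ to a forward coordinate at $z$. Apply Lemma \ref{l:cross} to $J_j$, with origin $z$ and this orientation. The bound (\ref{cross}) is $O(R(K))$. Carrying the conclusion back to $x_0$ gives (b).

Suppose that $L$ is not compact, and take a minimal set in $\overline L$. We choose a point $z$ in it, a transversal $I$ with origin $z$, and a set $\HH$, as follows.
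\begin{itemize}
\item If the minimal set is a compact leaf, take $z$ in some $J_j$, let $I=J_j$, and use the generators defining $\Delta_j$. By Lemma \ref{l:collar}, $\Delta>0$ on $L\cap I$.
\item Otherwise, {\bf (F2)} gives a point $z$ and a holonomy map $h$ fixing it, with $h'(z)\neq1$. Take $\HH=\{\mathrm{id},h,h^{-1}\}$ and $I$ short. Then $\Delta(y)\asymp|y|$, and the integral in (\ref{cross}) is $O(K^{-1}\log K)$.
\end{itemize}
In both cases the bound (\ref{cross}) is $O(R(K))$, and $L$ meets $I$ arbitrarily close to $z$ at points $y_0$ with $\Delta(y_0)>0$.

Orient $I$ forward, which is possible by Proposition \ref{p:ctrl}. Choose such a point $y_0$ and $h\in\HH$ with $h(y_0)<y_0$, both points lying in $I_0$. For all $y,y'$ close to $y_0$ we have $h(y)<y'$, so $h(y)\prec y'$ by Lemma \ref{l:cross}. Since $y$ and $h(y)$ lie on the same leaf, $y\prec y'$. Thus any two points near $x_0$ are related, and (b) holds.
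\end{proof}

\begin{corollary}\label{c:null}
A system (\ref{sys}) satisfying {\bf (A1)(A4)} is small-time controllable if and only if it is globally controllable and the union of its compact leaves has measure zero.
\end{corollary}
\begin{proof}
By Lemma \ref{l:collar}, $Z$ has measure zero if and only if every set $F_j:=\{\Delta_j=0\}$ does. Suppose that some $F_j$ has measure $\mu>0$. Choose $p$ such that $w(p)$ divides it into two halves of equal measure. By (\ref{speed}), reaching the boundary of the collar from $p$ takes time at least $\mu/(2C)$, for every $K$.

Conversely, let the system be globally controllable and let $Z$ have measure zero. Then $R(K)\to0$ by dominated convergence, and Theorem \ref{t:rate} gives $\tau\equiv0$ except in the excluded case. In that case $V_{\{p\}}$ vanishes on a dense leaf, hence everywhere by lower semicontinuity. As at the end of Step 1 in Theorem \ref{t:time}, Lemma \ref{l:one} gives $\tau(p,\cdot)\equiv0$.
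\end{proof}

\begin{corollary}\label{c:an}
Consider a globally controllable system (\ref{sys}) satisfying {\bf (A1)(A4)}, with $M$ and the $g_i$ real analytic. It is small-time controllable unless all leaves are compact.

If some leaf has nontrivial holonomy, there are finitely many compact leaves, and each has $\Delta(y)\asymp|y|^{r(L)}$ for an integer $r(L)\geqs1$. Let $r$ be the largest of these integers, with $r=1$ if there is no compact leaf. Then
$$
T(K)\asymp\begin{cases}K^{-1}\log K,&r=1,\\ K^{-1/r},&r\geqs2.\end{cases}
$$
\end{corollary}
\begin{proof}
Holonomy maps are analytic. So near $0$ each displacement either vanishes identically or is comparable to a power $|y|^{r(L)}$. By {\bf (F1)} and Lemma \ref{l:collar}, the interior of $Z$ is then closed. Hence either $Z=M$ and there is no holonomy, or all compact leaves are isolated and so finite in number. Apply Corollary \ref{c:null} and Theorem \ref{t:rate}.
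\end{proof}

\begin{example}
On the torus, consider $\dot\theta=u$, $\dot y=1+ua(y)$, where $a$ is smooth and has a zero. The drift is transverse to the leaves and has periodic orbits, so there is no trap. The system is globally controllable, although (\ref{hull}) fails at every point. Near each zero of $a$ we have $\Delta\asymp|a|$. Therefore
$$
T(K)\asymp\int_{S^1}\frac{\dd y}{1+K|a(y)|}.
$$
For instance, if $a$ has a single zero, near which $a=e^{-1/y^2}$, then $T(K)\asymp(\log K)^{-1/2}$. The same estimates hold for any other drift that keeps the system globally controllable.
\end{example}

\subsection{Higher Codimensions}

The bound of Lemma \ref{l:log} is attained in every codimension.

\begin{theorem}\label{t:axa}
Let $M$ be closed and $m=1$. Suppose that $g_1$ vanishes nowhere, that its flow satisfies Axiom A, and that (\ref{hull}) holds. Then $T(K)\asymp K^{-1}\log K$.
\end{theorem}
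\begin{proof}
We use the following standard facts \cite{fh}. The nonwandering set is a finite union of disjoint transitive hyperbolic sets $\Lambda_i$ with local product structure. They have disjoint closed neighbourhoods $U_i$ such that the midpoint of an orbit segment of duration $2N$ in $U_i$ lies within $Ce^{-cN}$ of $\Lambda_i$. The time that an orbit spends outside a given neighbourhood of the nonwandering set is uniformly bounded.

Applied to smaller neighbourhoods, the last fact shows that each orbit segment of duration $CN$ contains a segment of duration $2N$ in a single $U_i$. Take $N=C_1\log K$ with $C_1$ large. By (\ref{jump}) and (\ref{ride}), every point is joined to some $\Lambda_i$, in both directions, in time $O(N/K)$.

Let $z,z'\in\Lambda_i$ be close. The local weak stable manifold of $z$ meets the local unstable manifold of $z'$ at a point $z''$. Follow the orbit of $z$ forward for time $N$ and jump to the orbit of $z''$. Follow it backward for time $2N+O(1)$, jump to the orbit of $z'$, and follow that orbit to $z'$. Both jumps have length $O(1/K)$, so $\tau_K(z,z')=O(N/K)$. A fixed finite piece of a dense orbit extends this to all pairs in $\Lambda_i$.

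Thus $M$ is covered by a fixed number of sets on each of which $\tau_K=O(N/K)$. By (\ref{jump}), the same holds on their closures. Since $M$ is connected, $T(K)=O(N/K)$. Lemma \ref{l:log} gives the lower bound.
\end{proof}

In Theorems \ref{t:lip} and \ref{t:axa}, condition (\ref{hull}) cannot be replaced by global controllability.

\begin{example}\label{e:sphere}
On $S^2\times S^1$, with coordinates $(x_1,x_2,x_3,\theta)$, let $g_1=\partial_\theta+\ve\nabla x_3$, where $\nabla$ is the gradient on the unit sphere and $\ve>0$ is small. Its nonwandering set consists of the two polar circles, which are hyperbolic.

The drift $\cos\theta\,\nabla x_1+\sin\theta\,\nabla x_2+\cos2\theta\,\nabla x_3$ satisfies (\ref{hull}) for $\ve=0$, hence for small $\ve$. For this drift, $T(K)\asymp K^{-1}\log K$.

Now let $E_1,E_2$ be an orthonormal frame away from the poles. Let $\beta(x)$ be smooth, equal to $2$ near the equator and to $0$ near the poles, and take
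$$
f=\nabla x_1+\beta\,(\cos\theta\,E_1+\sin\theta\,E_2).
$$
For small $\ve$, the inclusion in (\ref{hull}) holds over the equator. It therefore holds on every leaf except the polar circles. Their complement is connected, and $f$ enters and leaves them. By Lemma \ref{l:two}, the system is globally controllable.

Put $r:=(x_1^2+x_2^2)^{1/2}$ and $V:=-x_1/r$. Away from the poles, $g_1V=0$ and $(\nabla x_1)V=-x_2^2/r^3\leqs0$, so $fV\leqs C$. A trajectory crosses a pole only at isolated times, with $(\dot x_1,\dot x_2)=(1,0)$, and there $V$ jumps from $1$ down to $-1$. Going from $V=-1$ to $V=1$ thus takes time at least $2/C$. So this system is not small-time controllable.
\end{example}

\section{Conclusion}

For globally controllable codimension-1 systems, we computed the minimal time exactly when $H_1(M;\Z/2\Z)=0$. In the co-oriented case on closed manifolds, we characterized small-time controllability and, with one exception, found the order of the tradeoff between time and control bound. Both are governed by the compact leaves. In higher codimensions we obtained a flux criterion under a rank condition. It requires knowledge of the saturated open sets and is not a finite test, and Example \ref{e:sphere} shows that it must involve the drift.

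The exception is the case where all leaves are dense and without holonomy. Corollary \ref{c:null} shows that globally controllable systems of this kind are small-time controllable, but we have not determined the order of $T(K)$. We expect it to depend on arithmetic properties of the foliation.

\begin{thebibliography}{99}
\bibitem{agr} A. Agrachev, ``\,`Good Lie brackets' for control affine systems,'' \emph{J. Dyn. Control Syst.}, vol. 30, 2024.
\bibitem{ac} A. Agrachev and T. Chambrion, ``An estimation of the controllability time for single-input systems on compact Lie groups,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 12, 2006.
\bibitem{as} A. Agrachev and Y. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{bp} K. Beauchard and E. Pozzoli, ``Small-time controllability of affine systems and quadratic Lie brackets,'' arXiv:2611.02293, 2026.
\bibitem{cc} A. Candel and L. Conlon, \emph{Foliations I}. Amer. Math. Soc., 2000.
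\bibitem{chs} D. Cheng, X. Hu, and T. Shen, \emph{Analysis and Design of Nonlinear Control Systems}. Springer, 2010.
\bibitem{et} Y. Eliashberg and W. Thurston, \emph{Confoliations}. Amer. Math. Soc., 1998.
\bibitem{fp} A. Fathi and P. Pageault, ``Aubry--Mather theory for homeomorphisms,'' \emph{Ergodic Theory Dynam. Systems}, vol. 35, 2015.
\bibitem{fei} M. E. Feighn, ``Separation properties of codimension-1 immersions,'' \emph{Topology}, vol. 27, 1988.
\bibitem{fh} T. Fisher and B. Hasselblatt, \emph{Hyperbolic Flows}. Eur. Math. Soc., 2019.
\bibitem{fug} B. Fuglede, ``Extremal length and functional completion,'' \emph{Acta Math.}, vol. 98, 1957.
\bibitem{hunt} L. R. Hunt, ``$n$-dimensional controllability with $n-1$ controls,'' \emph{IEEE Trans. Autom. Control}, vol. 27, 1982.
\bibitem{jzc} Z. Ji, X. Zhang, and D. Cheng, ``Global controllability criteria and motion planning of regular affine systems with drifts,'' \emph{IEEE Control Syst. Lett.}, vol. 7, 2023; arXiv:2209.11278.
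\bibitem{jk} V. Jurdjevic and I. Kupka, ``Polynomial control systems,'' \emph{Math. Ann.}, vol. 272, 1985.
\bibitem{kbg} N. Khaneja, R. Brockett, and S. J. Glaser, ``Time optimal control in spin systems,'' \emph{Phys. Rev. A}, vol. 63, 2001.
\bibitem{nov} S. P. Novikov, ``Topology of foliations,'' \emph{Trans. Moscow Math. Soc.}, vol. 14, 1965.
\bibitem{sac} R. Sacksteder, ``Foliations and pseudogroups,'' \emph{Amer. J. Math.}, vol. 87, 1965.
\bibitem{sun} Y. Sun, ``Necessary and sufficient condition for global controllability of planar affine nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{vin} R. Vinter, ``Convex duality and nonlinear optimal control,'' \emph{SIAM J. Control Optim.}, vol. 31, 1993.
\bibitem{wal} S. M. Walczak, ``Hausdorff leaf spaces for foliations of codimension one,'' \emph{J. Math. Soc. Japan}, vol. 63, 2011.
\end{thebibliography}

\end{document}
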